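\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[scale={0.74,0.78}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sigmoidal Recurrent Nets Simulate Turing Machines\\ in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite recurrent neural networks with the logistic or hyperbolic tangent
activation have been known to be Turing universal since the work of Kilian and
Siegelmann, but the known simulations have exponential overhead. We show that
quadratic time suffices. For every Turing machine there is one such net, with
fixed rational weights, that reads its input at one letter per step and
reproduces a computation of time $T$ and space $S$ in $\mathcal O(TS)$ steps.
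Consequently, in polynomial time these nets decide exactly the class
$\mathsf P$, and with real weights exactly $\mathsf{P/poly}$. The simulation
extends to every smooth non-polynomial activation function, at the cost of at
most one irrational constant. Its main tool is a relative-error form of the
exchange between polynomials and shallow nets used by Chui, Lin and Zhou to
approximate radial functions.

\medskip
{\bf Keywords:} Recurrent nets, sigmoidal activation, Turing machines, product
gate, analog computation
\end{abstract}

\section{Introduction}

A recurrent neural network processes sequences of any length with a fixed
number of neurons and a fixed set of weights \cite{Elman}. It is therefore a
model of computation, and a basic question is which problems it can solve
efficiently. For the saturated linear activation $\min\{1,\max\{0,t\}\}$,
Siegelmann and Sontag gave the answer. With rational weights such nets simulate
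Turing machines in linear time \cite{SS95}, and with real weights they decide
in polynomial time exactly the class $\mathsf{P/poly}$ \cite{SS94}. Their
construction uses both parts of this activation. The linear part stores a real
number without error, and the flat parts turn a signal off completely.

The logistic function and the hyperbolic tangent, which are the customary
activations of recurrent nets, have neither part. Every step distorts every
stored number, and every switch leaks. Kilian and Siegelmann \cite{KS96} proved
that such nets are nevertheless Turing universal, and Koiran \cite{Koiran96}
treated a further family of activations. These simulations encode the tape by
counters and have exponential overhead; see the survey \cite{SO03}. To our
knowledge, it has remained open whether a net with the standard sigmoid can
simulate a Turing machine with polynomial overhead, and hence whether the
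characterizations of Siegelmann and Sontag hold for it. We answer both
questions in the affirmative.

Our starting point is a paper on approximation theory. To approximate radial
functions, Chui, Lin and Zhou \cite{CLZ} use what they call the
exchange-invariance of polynomials and shallow nets: for small $\mu$, a few
neurons $\phi(\mu t+\theta)$ can take the place of a polynomial. From this they
obtain a product gate, with which they multiply local polynomials by sigmoidal
switching functions. Smooth neurons can thus perform branching arithmetic, and
the number of neurons in each gate does not depend on the accuracy. Only the
weights do.

In a recurrent net the weights are fixed, while the accuracy that is needed
grows with the length of the computation. We therefore move the small parameter
from the weights into the signal. The tape is stored in numbers of a common
small size $u$, on which a fixed net performs linear operations with error
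$\mathcal O(u^2)$. The gates are arranged to have small \emph{relative} error,
so that a switch of size $u$ also leaks only $\mathcal O(u^2)$. Such a switch
can be opened or closed in $\mathcal O(\log(1/u))$ steps, and the net reduces
$u$ by itself whenever the tape grows.

The paper has the following plan. Section \ref{sec:main} states the results and
compares them with earlier work. Section \ref{sec:tools} constructs the gates
and shows how a net executes one conditional assignment on small signals. The
theorems are proved in Section \ref{sec:proofs}. A lemma on the timing of the
switches is proved in Section \ref{sec:timing}.

\section{Main Results}\label{sec:main}

\subsection{Recurrent nets with a smooth activation}

We use the binary alphabet $\{-1,1\}$. A word $\omega=\omega_1\cdots\omega_n$
is presented on two input lines ${\bf e}(t)=(e_{-1}(t),e_1(t))$, where
$e_a(t)=1$ if $0\le t<n$ and $\omega_{t+1}=a$, and $e_a(t)=0$ otherwise. Each
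letter is seen for one step only, and $n$ is not known in advance.

\begin{definition}\label{def:net}
A recurrent net with activation $\phi:\mathbb R\to\mathbb R$ has parameters
$W\in\mathbb R^{m\times m}$, $V\in\mathbb R^{m\times2}$ and
${\bf a},{\bf b},{\bf y}_0\in\mathbb R^m$. Its state and output are
\begin{equation}\label{eq:net}
 {\bf y}(0)={\bf y}_0,\qquad
 {\bf y}(t+1)=\phi\big(W{\bf y}(t)+V{\bf e}(t)+{\bf b}\big),\qquad
 o(t)={\bf a}\cdot{\bf y}(t),
\end{equation}
where $\phi$ acts on each coordinate. The net accepts $\omega$ within time
$t^*$ if $o(t)\ge-1/4$ for all $t$ and $o(t)\ge3/4$ for all $t\ge t^*$. It
rejects $\omega$ within time $t^*$ if $-o$ has these properties. It is silent
on $\omega$ if $|o(t)|\le1/4$ for all $t$.
\end{definition}

An observer who waits until $|o(t)|\ge1/2$ thus reads the correct answer from
the sign of $o(t)$. There are no linear or multiplicative neurons, no skip
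connections and no external memory.

\begin{assumption}\label{ass}
The function $\phi$ is infinitely differentiable on some open interval $I$, and
its restriction to $I$ is not a polynomial.
\end{assumption}

Under this assumption, for each $k\ge1$ there is a rational $\theta_k\in I$ with
$\phi^{(k)}(\theta_k)\ne0$. We fix such points and put
$\kappa:=\phi'(\theta_1)$. For the logistic function, $\tanh$, $\arctan$,
softplus, SiLU and GELU we may take $\theta_1=0$. Then
$\kappa\in\{1/4,1/2,1\}$, so the field $\mathbb Q(\kappa)$ is $\mathbb Q$.

\subsection{Simulation of Turing machines}

\begin{theorem}\label{thm:sim}
Let $\phi$ satisfy Assumption \ref{ass}, and let $M$ be a deterministic
multitape Turing machine. There are a constant $C^*$ and a recurrent net with
activation $\phi$ and parameters in $\mathbb Q(\kappa)$ such that the following
holds for every word $\omega$ of any length $n$.
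\begin{enumerate}
\item[(i)] If $M$ accepts (rejects) $\omega$ in at most $T$ steps and uses at
most $S$ cells, where $T,S\ge n+1$, then the net accepts (rejects) $\omega$
within time $C^*TS$.
\item[(ii)] If $M$ runs forever on $\omega$ without repeating a configuration,
then the net is silent on $\omega$.
\end{enumerate}
\end{theorem}

The time in (i) is always $\mathcal O(T^2)$. Any machine can be kept from
repeating a configuration by letting it mark a new cell of an extra tape at each
step. Applying the theorem to a universal machine, we obtain a single $\tanh$
net with rational weights that simulates every Turing machine with polynomial
overhead.

The closest earlier result is that of \cite{KS96}, whose exponential overhead
Theorem \ref{thm:sim} reduces to a quadratic one. Efficient simulations are
known for other analytic systems, but they rely on resources that
(\ref{eq:net}) lacks. The maps of Koiran and Moore \cite{KM99} use periodic
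functions on an unbounded state space. The differential equations of Bournez,
Gra\c ca and Pouly \cite{BGP17} use exact polynomial arithmetic. Blanc and
Bournez \cite{BB23} work with $\tanh$, together with exact linear operations and
scale factors that grow with the precision. In feedforward sigmoidal circuits,
for which see the recent paper \cite{LRWW}, the size and the weights depend on
the input length.

Several ingredients of our proof come from earlier work. Besides the exchange
principle and the switched products of \cite{CLZ}, we use the Cantor-set coding
of stacks from \cite{SS95}. Keeping information near a fixed point, where the
sigmoid is almost linear, is done for counters in \cite{KS96}. Driving one group
of registers toward a target while another is held is due to Branicky
\cite{Branicky}. Our clock is a discrete version of the May--Leonard cycle
\cite{ML75}, whose period is logarithmic in the size of a small perturbation
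\cite{SH90}.

\subsection{The power of polynomial time}

A net decides a language in polynomial time if it accepts the words of the
language, and rejects all other words, within a time polynomial in their length.
We call $\phi$ computable in polynomial time if, for dyadic $s$, the value
$\phi(s)$ can be found to within $2^{-k}$ in time polynomial in $k$ and the
length of $s$.

\begin{theorem}\label{thm:classes}
Let $\phi$ satisfy Assumption \ref{ass} with $\kappa\in\mathbb Q$, and let $\phi$
be Lipschitz on $\mathbb R$ and computable in polynomial time. The languages
decided in polynomial time by recurrent nets with activation $\phi$ form the
class $\mathsf P$ if the parameters are rational, and the class
$\mathsf{P/poly}$ if they are real. This holds in particular for the logistic
function and for $\tanh$.
\end{theorem}

The two upper bounds follow from the rounding argument of \cite{SS94}. What is
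new is that they are attained. As in \cite{SS95,SS94,KS96}, the recursion
(\ref{eq:net}) is free of noise. Some such hypothesis is needed, since noise of
a fixed level reduces analog nets to finite automata under broad conditions
\cite{MO98}.

\subsection{The cost of switching}

The factor $S$ in Theorem \ref{thm:sim} is the time needed to open a switch that
has been closed to accuracy $2^{-\Theta(S)}$. For analytic sigmoids no faster
switch exists.

\begin{proposition}\label{prop:switch}
Let $\phi$ be bounded and real analytic on $\mathbb R$. For every recurrent net
and every affine function $\ell$ of its state, there are $k\in\mathbb N$ and
$C>0$ such that, on every word of any length $n$,
$$
 |\ell({\bf y}(t+k))|\le C\max_{0\le j<k}|\ell({\bf y}(t+j))|,\qquad t\ge n+1.
$$
\end{proposition}

Hence, once the input has ended, a signal that stays below $\varepsilon$ for $k$
steps needs $\Omega(\log(1/\varepsilon))$ further steps to reach $1/2$. This
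also explains why Definition \ref{def:net} cannot ask for an output that is
exactly zero until the answer is ready. Proposition \ref{prop:switch} is not a
lower bound for deciding languages, and we do not know whether a different
design could achieve time $\mathcal O(T)$.

\section{Computation with Small Signals}\label{sec:tools}

A shallow net is a function
${\bf z}\mapsto\sum_ja_j\phi({\bf w}_j\cdot{\bf z}+b_j)$. Assumption \ref{ass}
is in force throughout this section, and $\|\cdot\|$ is the maximum norm.

\subsection{Exchange of polynomials and shallow nets with relative error}

The gates in \cite[Section 3]{CLZ} come with absolute error bounds, which say
nothing once the signal is smaller than the error. We use instead the
finite-difference form of these gates, familiar from \cite{Mhaskar96,LTR,RT}.
It vanishes exactly whenever one of the factors does.

\begin{lemma}\label{lem:gate}
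For $k\ge1$, $R\ge1$ and $\delta>0$ there are a shallow net $P_k$ with rational
parameters and a Lipschitz function $g_k$ such that on $[-R,R]^k$,
\begin{equation}\label{eq:gate}
 P_k(v_1,\dots,v_k)=v_1\cdots v_k\,g_k(v_1,\dots,v_k),\qquad |g_k-1|\le\delta.
\end{equation}
There is also a shallow net $h$ with parameters in $\mathbb Q(\kappa)$ such that
\begin{equation}\label{eq:hold}
 |h(v)-v|\le v^2,\qquad |v|\le1.
\end{equation}
\end{lemma}

{\bf Proof.} For small $\mu>0$, integrating once in each variable gives
$$
 \sum_{E\subseteq\{1,\dots,k\}}(-1)^{k-|E|}
 \phi\Big(\theta_k+\mu\sum_{i\in E}v_i\Big)
 =\mu^kv_1\cdots v_k\int_{[0,1]^k}
 \phi^{(k)}\Big(\theta_k+\mu\sum_{i=1}^k\tau_iv_i\Big)\,d\tau .
$$
The integral is smooth in $v$ and tends to $\phi^{(k)}(\theta_k)\neq0$ uniformly
on $[-R,R]^k$ as $\mu\to0$. To obtain (\ref{eq:gate}), take $\mu$ small and
rational, and divide by $\mu^k$ times a rational number close to
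$\phi^{(k)}(\theta_k)$. For (\ref{eq:hold}), put
$h(v)=(\phi(\theta_1+\mu v)-\phi(\theta_1))/(\mu\kappa)$. Taylor's formula gives
$|h(v)-v|\le C\mu v^2$, so a small rational $\mu$ will do. $\Box$

\begin{proposition}\label{prop:exchange}
Let $K=[-2,2]^\nu$, $f\in C(K)$ and $\delta>0$, and let $\ell_1,\dots,\ell_k$,
$k\ge1$, be affine functions on $\mathbb R^\nu$. There is a shallow net that
equals $\ell_1\cdots\ell_k\,\tilde f$ on $K$, where $|\tilde f-f|\le\delta$.
Its parameters are rational if the coefficients of the $\ell_i$ are.
\end{proposition}

{\bf Proof.} Choose a nonzero polynomial $\sum_{\bf j}p_{\bf j}{\bf z}^{\bf j}$
with rational coefficients that is within $\delta/2$ of $f$ on $K$. Each product
$\ell_1\cdots\ell_k{\bf z}^{\bf j}$ consists of $k+|{\bf j}|$ affine factors.
Feed them into a gate $P_{k+|{\bf j}|}$, with $R$ large enough and with accuracy
$\delta/(2\sum_{\bf j}|p_{\bf j}|2^{|{\bf j}|})$. The sum of these gates with
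the coefficients $p_{\bf j}$ has the required form. $\Box$

\medskip
From now on $\delta=1/100$. We write $\langle\ell_1\cdots\ell_k;f\rangle$ for a
net given by Proposition \ref{prop:exchange}, and $P(v,v')=vv'g(v,v')$ for one
fixed gate $P_2$ with $R=1$. We shall design a recursion
\begin{equation}\label{eq:z}
 {\bf z}(t+1)=F({\bf z}(t),{\bf e}(t)),\qquad {\bf z}(0)\in\mathbb Q^\nu,
\end{equation}
in which each coordinate of $F$ is a nonzero shallow net. This defines a
recurrent net. Indeed, give each coordinate its own neurons and write
$F({\bf z},{\bf e})=W_2\,\phi(W_1{\bf z}+V{\bf e}+{\bf b})$, so that $W_2$ has
full row rank. Take $W=W_1W_2$, and choose ${\bf y}_0$, over the field of the
parameters, with $W_2{\bf y}_0={\bf z}(0)$. Then ${\bf z}(t)=W_2{\bf y}(t)$ for
all $t$, and any coordinate of ${\bf z}$ can serve as the output.

\subsection{Amplifiers and the clock}

Let $H(v)=\min\{1,\max\{0,3v-1\}\}$, so that $H(v)=0$ for $v\le1/3$ and $H(v)=1$
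for $v\ge2/3$. For $\beta\in\{9/8,2\}$ and $0\le\alpha\le1$, define the
continuous function
$$
 \Gamma_\beta(\alpha,v)=\min\Big\{\frac18+\Big(\beta-\frac18\Big)\alpha,\
 \frac1{|v|}\Big\},\qquad\text{where } 1/0=\infty.
$$
An \emph{amplifier} with gain $\beta$, level $\alpha(t)$ and drive $\zeta(t)$ is
a sequence satisfying
\begin{equation}\label{eq:amp}
 v(t+1)=\gamma(t)v(t)+\zeta(t),\qquad
 |\gamma(t)-\Gamma_\beta(\alpha(t),v(t))|\le\delta .
\end{equation}
It is \emph{on} at time $t$ if $\alpha(t)=1$, and \emph{off} if $\alpha(t)=0$.
If $|v(t)|\le5/4$ and $|\zeta(t)|\le1/5$, then (\ref{eq:amp}) gives
\begin{align}
 &0<\gamma(t)\le\beta+\delta,\quad |v(t+1)|\le5/4
   &&\text{always},\label{eq:F0}\\
 &\gamma(t)\le1/4
   &&\text{if it is off},\label{eq:F1}\\
 &v(t+1)\ge\min\{(\beta-\delta)v(t),\,0.98\}
   &&\text{if it is on and } v(t),\zeta(t)\ge0.\label{eq:F2}
\end{align}
In particular, a nonnegative amplifier with nonnegative drive stays nonnegative.

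Fix $J\ge2$. The \emph{controller} consists of the following $4J$ amplifiers.
Clock indices are taken modulo $2J$, and $q\in\{1,\dots,J\}$ is taken modulo $J$.
\begin{center}
\begin{tabular}{lcl}
 amplifier & gain $\beta$ & level $\alpha$\\ \hline
 clock line $c_j$ & $9/8$ & $\prod_{l\notin\{j-1,j\}}(1-H(c_l))$\\
 detector $d_q$ & $2$ & $H(c_{2q-1})$\\
 switch $s_q$ & $2$ & $H(d_q)$
\end{tabular}
\end{center}
The clock lines become large one after another. While $c_{2q-1}$ is large, the
detector $d_q$ magnifies the sign of its drive, and it opens the switch $s_q$ if
that sign is positive. The even clock lines provide pauses. We call the
controller \emph{$(q,\varepsilon)$-ready} if $2/3\le c_{2q-2}\le5/4$, all other
amplifiers are at most $\varepsilon$ in absolute value, and all clock lines and
switches are nonnegative.

\begin{lemma}\label{lem:timing}
For each $B\ge1$ there is a constant $C$ such that the following holds for all
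sufficiently small $u>0$, with $N=\log_2(1/u)$. Suppose that at all times
\begin{itemize}
\item every drive is at most $Bu$ in absolute value;
\item the drives of the clock lines and switches are at least $u/B$;
\item the drive $\zeta$ of $d_q$ satisfies $\epsilon\zeta\ge u/B$, for a fixed
sign $\epsilon\in\{-1,1\}$.
\end{itemize}
If the controller is $(q,u^{1/2})$-ready at time $0$, then it is
$(q+1,u^{3/4})$-ready at some time $t_e$ with $1\le t_e\le CN$. Moreover:
\begin{enumerate}
\item[(a)] $\sum_{t=0}^{t_e}s_p(t)\le Cu^{1/2}$ for $p\ne q$, and also for $p=q$
if $\epsilon=-1$;
\item[(b)] if $\epsilon=1$, then $s_q(t)\ge2/3$ for at least $2N$ integers
$t\in[0,t_e)$.
\end{enumerate}
\end{lemma}

The proof is given in Section \ref{sec:timing}.

\subsection{Execution of a conditional assignment}

Let ${\bf x}=(x_1,x_2,\dots)$ be a finite list of real \emph{registers}. A
\emph{program} is a cyclic list of $J$ instructions
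$$
 \text{if } G_q({\bf x})>0 \text{ then } x_{i_q}\leftarrow L_q({\bf x}),
 \qquad q=1,\dots,J,
$$
where the guard $G_q$ and the value $L_q$ are linear forms that do not involve
$x_{i_q}$. Write ${\bf x}^+$ for the result of applying instruction $q$ to
${\bf x}$. For $A\ge1$, we say that this instruction is
\emph{$(A,u)$-admissible} at ${\bf x}$ if
\begin{equation}\label{eq:adm}
 \|{\bf x}\|,\|{\bf x}^+\|\le Au,\qquad x_1,\ x_1^+,\ |G_q({\bf x})|\ge u/A .
\end{equation}

The registers and the amplifiers of the controller are coordinates of ${\bf z}$
in (\ref{eq:z}). Each amplifier $v$, with $\beta$ and $\alpha$ as in the table,
is updated by
\begin{equation}\label{eq:ampnet}
 v\ \mapsto\ \langle v;\Gamma_\beta(\alpha,v)\rangle+
 \begin{cases} h(G_q({\bf x})),& v=d_q,\\ h(x_1),&\text{otherwise}.\end{cases}
\end{equation}
This has the form (\ref{eq:amp}) as long as ${\bf z}\in K$. The registers are
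updated by
\begin{equation}\label{eq:reg}
 x_i\ \mapsto\ h(x_i)+\sum_{p:\,i_p=i}
 \big\langle s_p\cdot(L_p({\bf x})-x_i);\,1/2\big\rangle .
\end{equation}
The vector ${\bf z}$ may have further coordinates, provided that they lie in
$[-2,2]$ initially and after every step taken from a point of $K$.

\begin{proposition}\label{prop:instr}
For each program and each $A\ge1$ there is a constant $C$ such that the
following holds for all sufficiently small $u>0$. Suppose that at time $0$ the
controller is $(q,u^{1/2})$-ready and instruction $q$ is $(A,u)$-admissible at
${\bf x}={\bf x}(0)$. Then at some time $t_e$ with $1\le t_e\le C\log_2(1/u)$,
the controller is $(q+1,u^{3/4})$-ready and
\begin{equation}\label{eq:instr}
 \|{\bf x}(t_e)-{\bf x}^+\|\le Cu^{3/2}.
\end{equation}
Up to that time ${\bf z}$ stays in $K$, and (a) and (b) of Lemma
\ref{lem:timing} hold with $\epsilon=\operatorname{sign}G_q({\bf x})$.
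\end{proposition}

{\bf Proof.} Let $\Sigma$ be the segment from ${\bf x}$ to ${\bf x}^+$. Let
$\tau\le\infty$ be the first time at which the distance from ${\bf x}(t)$ to
$\Sigma$ exceeds $u^{5/4}$. The guard $G_q$ is constant on $\Sigma$. Hence, by
(\ref{eq:hold}) and (\ref{eq:adm}), the drives at all times $t<\tau$ satisfy the
hypotheses of Lemma \ref{lem:timing}, with $B$ depending only on $A$ and the
program. By (\ref{eq:F0}) and induction, ${\bf z}(t)\in K$ for $t<\tau$.

If $\tau$ is finite, continue the amplifier sequences beyond time $\tau$
artificially, keeping the last drives and taking $\gamma=\Gamma_\beta$ in
(\ref{eq:amp}). In either case Lemma \ref{lem:timing} applies and yields a time
$t_e\le CN$. We shall see that $\tau>t_e$, so that the artificial continuation
is never used.

For $t<\min\{\tau,t_e\}$ we have $\|{\bf x}(t)\|\le2Au$, and (\ref{eq:reg})
reads
$$
 x_i(t+1)=x_i(t)+\sum_{p:\,i_p=i}\eta_p(t)\big(L_p({\bf x}(t))-x_i(t)\big)
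 +\mathcal O(u^2),
$$
where $0.49\,s_p(t)\le\eta_p(t)\le0.51\,s_p(t)\le1$. Summed over time, the terms
$\mathcal O(u^2)$ and the terms whose switches are covered by (a) have total
absolute value at most $C(Nu^2+u^{1/2}u)\le Cu^{3/2}$. Thus, for
$t\le\min\{\tau,t_e\}$,
\begin{equation}\label{eq:held}
 |x_i(t)-x_i(0)|\le Cu^{3/2}\qquad\text{if } i\ne i_q\text{ or }\epsilon=-1.
\end{equation}
Now let $\epsilon=1$ and $i=i_q$. Since $L_q$ does not involve $x_i$,
(\ref{eq:held}) gives $L_q({\bf x}(t))=L_q({\bf x})+\mathcal O(u^{3/2})$. Apart
from the errors already summed, each step replaces $x_i(t)$ by a convex
combination of $x_i(t)$ and $L_q({\bf x}(t))$. Therefore
\begin{equation}\label{eq:moved}
 x_i(t)=\Pi_t\,x_i(0)+(1-\Pi_t)L_q({\bf x})+\mathcal O(u^{3/2}),\qquad
 \Pi_t:=\prod_{t'<t}(1-\eta_q(t')).
\end{equation}
By (\ref{eq:held}) and (\ref{eq:moved}), ${\bf x}(t)$ is within
$Cu^{3/2}<u^{5/4}$ of $\Sigma$ for all $t\le\min\{\tau,t_e\}$. Hence $\tau>t_e$.
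Finally, if $\epsilon=1$, then (b) gives $\Pi_{t_e}\le0.7^{2N}\le u$. This
proves (\ref{eq:instr}) for both signs. $\Box$

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sim}}

The proof has five steps. We replace $M$ by a stack machine, write one of its
moves as a program, record the input, bound the accumulated error, and read off
the answer. Constants may depend on $M$, $\phi$ and the chosen gates. They do
not depend on $\omega$, on the time, or on the initial amplitude $u_*$, which is
fixed in Step 4.

\medskip
{\it Step 1: A stack machine.} A stack machine has a finite set $Q$ of states
and finitely many stacks over $\{-1,1\}$. The top symbol of an empty stack is
taken to be $0$. In one move, depending on its state and the top symbols, the
machine changes its state and, for each stack, pushes a letter, pops a letter,
or does nothing. With two stacks per tape and a binary coding of tape symbols,
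such a machine simulates $M$ with constant-factor overhead in time and space
\cite{HU}. We let it start with $\omega$ on the first stack, $\omega_n$ on top,
and with the other stacks empty. Rearranging the input costs $\mathcal O(n+1)$
moves. When $M$ halts, the stack machine enters a state ${\rm acc}$ or
${\rm rej}$, stays there, and pushes on the first stack forever. In both cases
(i) and (ii), its run is then infinite and never repeats a configuration.

The \emph{record} of a stack is the largest height it has had so far. Give each
stack a companion stack whose height is the record minus the current height. The
companion is pushed when the stack is popped, and it is popped, if nonempty, when
the stack is pushed. Call a move \emph{marked} if some original stack is pushed
while its companion is empty, that is, if some record increases. Whether a move
is marked depends only on the state and the top symbols.

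Let $r$ be the total number of stacks, companions included. Let $\sigma_i$ be
$n$ plus the number of marked moves among the first $i$ moves. After $i$ moves,
every height is at most $\sigma_i$, and $\sigma_i$ is at most the sum of the
records. Since no configuration repeats,
\begin{equation}\label{eq:count}
 \#\{i:\sigma_i=\sigma\}\le|Q|\,2^{r(\sigma+1)},\qquad\sigma\ge0 .
\end{equation}
Put $\lambda=2^{2r+7}$.

\medskip
{\it Step 2: One move as a program.} Code a stack $w=w_1w_2\cdots$, with $w_1$
on top, by
$$
 \chi(w)=2\sum_kw_k4^{-k}.
$$
The empty stack has code $0$, and otherwise $w_1\chi(w)\in[1/3,2/3]$. Pushing $a$
acts on the code by $\chi\mapsto(\chi+2a)/4$, and popping $a$ acts by
$\chi\mapsto4\chi-2a$.

The registers are a unit $U=x_1$, stack registers $X_j$ for $1\le j\le r$, state
flags $Y_p$ for $p\in Q$, copies $U',X_j',Y_p'$ of these, and symbol flags
$D_{j,a}$ for $a\in\{-1,0,1\}$. One pass through the following program is called
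a \emph{round}. An assignment stated without a guard has the guard $U$.
\begin{enumerate}
\item If $Y_{\rm acc}-U/2>0$ then $D_{1,1}\leftarrow0$. If $Y_{\rm rej}-U/2>0$
then $D_{1,1}\leftarrow0$. These two instructions serve only to operate their
switches, which we call $s_{\rm acc}$ and $s_{\rm rej}$.
\item For each $j$ and each $a=\pm1$: set $D_{j,a}\leftarrow0$, and if
$aX_j-U/6>0$ then $D_{j,a}\leftarrow U$. Afterwards set
$D_{j,0}\leftarrow U-D_{j,1}-D_{j,-1}$ for each $j$.
\item For each $(p,a_1,\dots,a_r)\in Q\times\{-1,0,1\}^r$, let $\rho=1/\lambda$ if
the corresponding move is marked, and $\rho=1$ otherwise. Perform the following
assignments, each with the guard $Y_p+\sum_jD_{j,a_j}-(r+\frac12)U$. Set
$U'\leftarrow\rho U$. Set $Y'_{p'}\leftarrow\rho U$ for the new state $p'$, and
set the other primed state flags to $0$. For each $j$, set $X_j'$ to
$$
 \rho(X_j+2aU)/4,\qquad\rho(4X_j-2a_jU),\qquad\text{or}\qquad\rho X_j,
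$$
according as the move pushes $a$ on stack $j$, pops it, or leaves it.
\item Set $X_j\leftarrow X_j'$ and $Y_p\leftarrow Y_p'$ for all $j$ and $p$.
Finally, if $U'>0$ then $U\leftarrow U'$.
\end{enumerate}

We say that ${\bf x}$ \emph{represents} the configuration with state $p$ and
stacks $w^1,\dots,w^r$ \emph{at scale} $u>0$ if
\begin{equation}\label{eq:rep}
 U=u,\qquad\|{\bf x}\|\le4\lambda u,\qquad
 \Big|\frac{X_j}u-\chi(w^j)\Big|\le\frac1{12},\qquad
 \Big|\frac{Y_{p'}}u-{\bf 1}_{p'=p}\Big|\le\frac1{12}
\end{equation}
for all $j$ and $p'$.

Consider first the exact execution of a round from such an ${\bf x}$. Item 2
sets $D_{j,a}=u$ if $a$ is the top symbol of $w^j$, and $D_{j,a}=0$ otherwise.
In item 3, the guard is therefore positive for the correct tuple and for no
other. Every guard has absolute value at least $u/\lambda$, and $U\ge u/\lambda$
throughout. Every register is written at least once, and every value written has
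absolute value at most $u$.

Now let the net execute the round, starting with a $(1,u^{1/2})$-ready
controller. Apply Proposition \ref{prop:instr} $J$ times with $A=8\lambda$. By
induction over the instructions, the registers after each instruction are within
$Cu^{3/2}$ of those of the exact execution. For small $u$, the next instruction
is then admissible and its guard has the correct sign. The round thus takes at
most $C\log_2(1/u)$ steps and ends with registers $\hat{\bf x}$ satisfying
\begin{equation}\label{eq:round}
 \hat U=\rho u\big(1+\mathcal O(\sqrt u)\big),\qquad
 \frac{\hat X_j}{\hat U}=\Phi_j\Big(\frac{X_j}u\Big)+\mathcal O(\sqrt u),
\end{equation}
where $\Phi_j$ is the affine map by which the move acts on the code of stack $j$.
The ratios $\hat Y_{p'}/\hat U$ are within $C\sqrt u$ of the flags of the new
state. Also $\|\hat{\bf x}\|\le2u\le4\lambda\hat U$. Since
$u^{3/4}\le\hat U^{1/2}$, the controller ends $(1,\hat U^{1/2})$-ready.

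\medskip
{\it Step 3: Recording the input.} The letters arrive too quickly for the
switches. However, the input lines are exactly $0$ or $1$, so they can operate
gates directly. Add two coordinates $\tilde X,\tilde U$ with the updates
$$
 \tilde X\mapsto\sum_{a=\pm1}P\Big(e_a,\frac{\tilde X+2a\tilde U}{4\lambda}\Big),
 \qquad
 \tilde U\mapsto\sum_{a=\pm1}P\Big(e_a,\frac{\tilde U}{\lambda}\Big).
$$
Put $\bar e=1-e_{-1}-e_1$. Add the term $P(\bar e,\tilde X)$ to the update
(\ref{eq:reg}) of $X_1$. Add $P(\bar e,\tilde U)$ to the updates of $U$ and of
the flag of the initial state. In ${\bf z}(0)$, take $c_0=1$ and $\tilde U=u_*$,
a small positive rational number, and let all other coordinates be $0$.

We have $\bar e(t)=0$ for $t<n$, and $\tilde X(t)=\tilde U(t)=0$ for $t>n$. So
the added terms vanish exactly unless $t=n$. Since $h(0)=0$, all registers and
drives are zero for $t\le n$. Up to time $n+1$, therefore, $c_0$ is on and stays
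in $[2/3,5/4]$, while all other amplifiers are zero.

Let $\xi_t=\tilde X(t)/\tilde U(t)$ for $t\le n$. For $t<n$,
$$
 \frac{0.99}\lambda\le\frac{\tilde U(t+1)}{\tilde U(t)}\le\frac{1.01}\lambda,
 \qquad
 \xi_{t+1}=\frac{\xi_t+2\omega_{t+1}}4\cdot\frac{g(1,v)}{g(1,v')},
$$
where $v$ and $v'$ are the second arguments of the two active gates. By
induction, $|\xi_t|\le1$ and $|v|,|v'|\le\tilde U(t)$. Since $g$ is Lipschitz,
the last quotient is $1+\mathcal O(\tilde U(t))$. Thus
$4^t|\xi_t-\chi(\omega_t\cdots\omega_1)|$ increases in step $t$ by at most
$C4^t\tilde U(t)\le Cu_*(8/\lambda)^t$, which is summable in $t$. The transfer to
the registers at time $n$ multiplies the ratio by one more quotient of the same
kind. With $u_0:=U(n+1)$, we conclude that
\begin{equation}\label{eq:start}
 \frac{u_*}2(2\lambda)^{-n}\le u_0\le2u_*\Big(\frac2\lambda\Big)^n,\qquad
 4^n\Big|\frac{X_1(n+1)}{u_0}-\chi(\omega_n\cdots\omega_1)\Big|\le Cu_* .
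\end{equation}
For small $u_*$, the registers at time $n+1$ represent the initial configuration
at scale $u_0$, and the controller is $(1,0)$-ready.

\medskip
{\it Step 4: The accumulated error.} Let $w^{i,j}$ be the content of stack $j$
after $i$ moves. After $i$ rounds, let $u_i$ be the value of $U$, and put
$$
 E_{i,j}=4^{|w^{i,j}|}\Big|\frac{X_j}{u_i}-\chi(w^{i,j})\Big| .
$$
This measures the error in units of the bottom digit of the stack. An exact push
or pop leaves it unchanged, because the slope of $\Phi_j$ is
$4^{|w^{i,j}|-|w^{i+1,j}|}$.

We claim that, if $u_*$ is small enough, then for every $i$ the registers after
$i$ rounds represent the $i$-th configuration at scale $u_i$, and
\begin{equation}\label{eq:scale}
 \tfrac12u_0\lambda^{n-\sigma_i}\le u_i\le2u_0\lambda^{n-\sigma_i}.
\end{equation}
This holds for $i=0$. Suppose that it holds for all $l\le i$. By
(\ref{eq:start}) and (\ref{eq:scale}), $u_l\le4u_*(2/\lambda)^{\sigma_l}$, so
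Step 2 applies to each of the first $i+1$ rounds. Since
$\sqrt{2/\lambda}=2^{-r-3}$, the bound (\ref{eq:count}) gives
\begin{equation}\label{eq:sum}
 \sum_{l\le i}4^{\sigma_l}\sqrt{u_l}
 \le2\sqrt{u_*}\sum_{\sigma\ge0}|Q|\,2^{r(\sigma+1)}\,4^\sigma\,2^{-(r+3)\sigma}
 =2^{r+2}|Q|\sqrt{u_*}.
\end{equation}
From (\ref{eq:round}), (\ref{eq:start}) and (\ref{eq:sum}) we obtain
\begin{align*}
 \frac{u_{i+1}}{u_0\lambda^{n-\sigma_{i+1}}}
 &=\prod_{l\le i}\big(1+\mathcal O(\sqrt{u_l})\big)=1+\mathcal O(\sqrt{u_*}),\\
 E_{i+1,j}&\le E_{0,j}+C\sum_{l\le i}4^{\sigma_l+1}\sqrt{u_l}\le C\sqrt{u_*}.
\end{align*}
The constants do not depend on $i$, $\omega$ or $u_*$. We fix $u_*$ so small
that the first quantity lies in $[1/2,2]$, and that $E_{i+1,j}$ and the errors of
the state flags are at most $1/12$. The remaining condition in (\ref{eq:rep}) was
checked in Step 2. This proves the claim.

\medskip
{\it Step 5: Output and running time.} The last coordinate of ${\bf z}$ is the
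output $o$, with $o(0)=0$ and the update
$$
 o\mapsto\big\langle1;\ \max\{H(s_{\rm acc}),H(o)\}
 -\max\{H(s_{\rm rej}),H(-o)\}\big\rangle .
$$
It satisfies $|o|\le1+\delta$ after every step taken from $K$, as Proposition
\ref{prop:instr} requires. By (a) and (b), the switch $s_{\rm acc}$ reaches $2/3$
during every round that starts in the state ${\rm acc}$, and stays below $1/3$
during all other rounds. The same is true for $s_{\rm rej}$ and the state
${\rm rej}$.

If $M$ accepts, then $H(s_{\rm rej})=0$ at all times. By induction,
$o\ge-\delta$ always, and $o\ge1-\delta$ at all times after $s_{\rm acc}$ first
reaches $2/3$. Rejection is symmetric. In case (ii), $|o|\le\delta$ forever.

By (\ref{eq:start}) and (\ref{eq:scale}),
$u_i\ge(u_*/4)(2\lambda)^{-\sigma_i}$. As $u_*$ is now fixed, round $i+1$ takes
$\mathcal O(\sigma_i+1)$ steps. In case (i), the stack machine reaches
${\rm acc}$ or ${\rm rej}$ after $\mathcal O(T)$ moves, and
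$\sigma_i=\mathcal O(S)$ up to that point. The net therefore answers within time
$n+1+\mathcal O(TS)=\mathcal O(TS)$. All guards and values in the program have
rational coefficients, so the parameters of the net lie in $\mathbb Q(\kappa)$.
This proves Theorem \ref{thm:sim}. $\Box$

\subsection{Proof of Theorem \ref{thm:classes}}

We first recall the argument for the upper bounds. Since $\phi$ is Lipschitz,
$\|{\bf y}(t)\|\le C^{t+1}$. If the parameters and the computed values of $\phi$
are rounded to within $2^{-k}$, then the error in ${\bf y}(t)$, and hence in
$o(t)$, is at most $C_1^{t+1}2^{-k}$, by induction on $t$. So $\mathcal O(t^*)$
digits suffice to find the sign of $o(t^*)$, where $t^*$ is the polynomial time
bound. For rational parameters, this is a polynomial-time algorithm. For real
parameters, it is a polynomial-time algorithm that receives the rounded
parameters as advice.

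Conversely, Theorem \ref{thm:sim} covers every language in $\mathsf P$. Consider
a language in $\mathsf{P/poly}$. By padding and concatenating its advice strings,
we obtain an infinite word $\omega^*$ and a polynomial $k(n)$ such that the
language is decidable in polynomial time from $\omega$ and the first $k(n)$
letters of $\omega^*$.

Give the stack machine of Step 1 an \emph{advice stack}, without a companion, and
two new operations on it. The first replaces its content by $\omega^*$, and the
second empties it. In item 3 of the program, they are the assignments
$$
 X_j'\leftarrow\rho\,\chi(\omega^*)\,U\qquad\text{and}\qquad X_j'\leftarrow0 .
$$
Proposition \ref{prop:exchange} allows the real coefficient $\chi(\omega^*)$. The
machine first pushes $k(n)$ letters on a fresh stack, which ensures that
$\sigma_i\ge k(n)$ from then on. It then loads $\omega^*$, moves $k(n)$ letters
to an ordinary stack, empties the advice stack, and runs the decision procedure.

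In the definition of $E_{i,j}$ for the advice stack, replace $|w^{i,j}|$ by
$k(n)$ minus the number of letters popped while the stack is loaded, and by $0$
while it is empty. This number lies between $0$ and $\sigma_i$, and an exact pop
still preserves $E_{i,j}$. Each new operation resets $E_{i+1,j}$ to at most
$C4^{\sigma_i}\sqrt{u_i}$. The advice stack is empty when $\sigma_i<k(n)$.
Otherwise it has at most $k(n)+2\le2^{\sigma_i+1}$ possible contents, so
(\ref{eq:count}) still holds. The rest of the proof of Theorem \ref{thm:sim}
applies unchanged and gives a net that decides the language in polynomial time.
$\Box$

\subsection{Proof of Proposition \ref{prop:switch}}

Let $\Psi({\bf y})=\phi(W{\bf y}+{\bf b})$. Since $\phi$ is bounded, some compact
cube contains ${\bf y}(t)$ for all $t\ge1$ and all input words. By a theorem of
Frisch \cite{Frisch}, the ring of germs of real analytic functions along a
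compact cube is Noetherian. Hence the increasing chain of ideals generated by
$\ell,\ell\circ\Psi,\dots,\ell\circ\Psi^{k-1}$, $k=1,2,\dots$, stabilizes. For
some $k$ we therefore have
$$
 \ell\circ\Psi^k=\sum_{j<k}f_j\cdot(\ell\circ\Psi^j),
$$
with functions $f_j$ that are analytic near the cube and thus bounded on it.
Evaluating at ${\bf y}(t)$ for $t\ge n+1$ gives the assertion. $\Box$

\section{Proof of Lemma \ref{lem:timing}}\label{sec:timing}

Throughout, $u$ is sufficiently small and $C$ depends only on $B$. By
(\ref{eq:F0}), all amplifiers are bounded by $5/4$ in absolute value. The clock
lines and switches are nonnegative, and they are at least $u/B$ from time $1$ on.
If an amplifier $v$ is off at the times $\tau,\dots,t-1$, then (\ref{eq:F1})
gives
\begin{equation}\label{eq:decay}
 |v(t)|\le4^{\tau-t}|v(\tau)|+2Bu .
\end{equation}
In particular, $|v|\le5/16+2Bu\le1/3$ after any step at which $v$ is off. For a
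clock line, $\gamma\le1.135<2^{1/5}$, so that at all times $t\ge\tau$,
\begin{equation}\label{eq:growth}
 c_l(t)\le2^{(t-\tau)/5}\big(c_l(\tau)+8Bu\big).
\end{equation}

{\it Step 1: One clock line hands over to the next.} Suppose that
\begin{equation}\label{eq:hyp}
 c_j(\tau)\ge2/3,\qquad c_l(\tau)\le u^{1/2}\quad\text{for } l\notin\{j-1,j\}.
\end{equation}
Let $\tau'$ be the first time after $\tau$ at which $c_{j+1}>1/3$. We show that
\begin{enumerate}
\item[(H1)] on $[\tau,\tau']$, $c_j\ge2/3$ and every $c_l$ with
$l\notin\{j,j+1\}$ is off;
\item[(H2)] $2N\le\tau'-\tau\le CN$;
\item[(H3)] $c_l\le Cu$ on $[\tau',\tau'+8]$ for $l\notin\{j,j+1\}$, and
$c_{j+1}(\tau'+8)\ge2/3$.
\end{enumerate}

Suppose that $c_j\ge2/3$ on $[\tau,t]$, where $t<\tau'$. Then the lines $c_l$
with $l\notin\{j,j+1\}$ are off on $[\tau,t]$. By (\ref{eq:hyp}),
(\ref{eq:decay}) and the definition of $\tau'$, all lines other than $c_{j-1}$
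and $c_j$ are at most $1/3$ at time $t$. So $c_j$ is on at time $t$, and
$c_j(t+1)\ge2/3$ by (\ref{eq:F2}). This proves (H1) by induction.

It follows that for $\tau<t\le\tau'$, all lines other than $c_j$ and $c_{j+1}$
are at most $1/3$, so $c_{j+1}$ is on. It starts from at least $u/B$ and grows by
a factor of at least $1.1$ per step. Hence $\tau'-\tau\le CN$. On the other hand,
(\ref{eq:growth}) and (\ref{eq:hyp}) give $\tau'-\tau\ge5N/2-C\ge2N$. This
proves (H2).

By (H1), (H2) and (\ref{eq:decay}), the lines other than $c_j$ and $c_{j+1}$ are
at most $Cu$ at time $\tau'$. By (\ref{eq:growth}), they remain $\mathcal O(u)$
for eight more steps. So $c_{j+1}$ stays on during these steps, and
$c_{j+1}(\tau'+8)\ge1.1^8/3>2/3$. This proves (H3). In particular,
(\ref{eq:hyp}) holds at time $\tau'+8$ with $j+1$ in place of $j$.

\medskip
{\it Step 2: The schedule.} We apply Step 1 three times.
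\begin{itemize}
\item Take $j=2q-2$ and $\tau=0$, and call the resulting time $t_1$.
\item Take $j=2q-1$ and $\tau=t_1+8$, and call the resulting time $t_2$. Since
$c_{2q}(t_1+8)\le Cu$, the bound (\ref{eq:growth}) gives $t_2\ge t_1+5N-C$.
\item Take $j=2q$ and $\tau=t_3:=t_2+8$, and put $t_e=t_3+\lceil N\rceil$. By
(H2), $t_e$ lies in the interval covered by (H1).
\end{itemize}
Then $1\le t_e\le CN$, and
\begin{equation}\label{eq:phase}
 c_{2q-1}\le\tfrac13\ \text{ on } [0,t_1)\cup(t_3,t_e],\qquad
 c_{2q-1}\ge\tfrac23\ \text{ on } [t_1+8,t_2].
\end{equation}
By (H3) and (\ref{eq:growth}), $c_{2q+1}\le Cu^{4/5}$ on $[t_3,t_e]$. Together
with the readiness at time $0$, (H1), (H3) and (\ref{eq:decay}), this shows that
all odd clock lines other than $c_{2q-1}$ are at most $1/3$ on $[0,t_e]$. At
time $t_e$ we have $c_{2q}\ge2/3$, and all other clock lines are at most
$Cu^{4/5}$.

\medskip
{\it Step 3: Detectors and switches.} Let $p\ne q$. The detector $d_p$ is off on
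$[0,t_e]$, so $|d_p(t)|\le4^{-t}u^{1/2}+2Bu\le1/3$. Hence $s_p$ is also off and
obeys the same bound. Summing over $t\le t_e\le CN$ proves (a) for $p\ne q$.

The detector $d_q$ is off on $[0,t_1)$. Therefore, for $1\le t\le t_1$,
$$
 |d_q(t)|\le1/3,\qquad \epsilon\,d_q(t)\ge u/B-4^{-t}u^{1/2}.
$$
As $t_1\ge2N$, we get $\epsilon\,d_q(t_1)>0$. Since $\gamma>0$ in
(\ref{eq:amp}), it follows that $\epsilon\,d_q(t)\ge u/B$ for all $t>t_1$. If
$\epsilon=-1$, then $d_q\le1/3$ at all times. So $s_q$ is always off, and (a)
holds for $p=q$ as well.

Let $\epsilon=1$. By (\ref{eq:phase}), $d_q$ is on during $[t_1+8,t_2]$. Note
that $1/\log_21.99<1.01$. By (\ref{eq:F2}), an amplifier of gain $2$ that is on
and has nonnegative drive climbs from $u/B$ to $2/3$ in at most $1.01N+C$ steps,
and it stays at least $2/3$ while it is on. Applying this first to $d_q$ and then
to $s_q$, we find that $s_q\ge2/3$ on $[t_1+2.02N+C,\,t_2]$. Since
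$t_2\ge t_1+5N-C$, this proves (b).

Finally, for either sign, $d_q$ is off on $(t_3,t_e]$ by (\ref{eq:phase}). Hence
$s_q$ is off on $[t_3+2,t_e]$. By (\ref{eq:decay}), all detectors and switches
are at most $Cu$ in absolute value at time $t_e$. Since $Cu^{4/5}\le u^{3/4}$,
the controller is $(q+1,u^{3/4})$-ready at that time. This proves Lemma
\ref{lem:timing}. $\Box$

\end{document}
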